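\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cl}{\mathrm{cl}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Final State of a Networked SEIR Epidemic with Population Flows: Analysis and Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete-time SEIR epidemic with balanced, uniformly connected population flows is known to end with a common susceptible proportion $\alpha\in[0,1]$. We study which values of $\alpha$ occur. For progression and healing rates bounded below, we first prove convergence without any connectivity assumption. We then consider constant rates, eventually constant and strongly connected flows, and initial states with some infection and with susceptibles at every node. Here $\alpha$ lies strictly below a herd immunity threshold $\alpha_c$ and is approached exponentially. Our main result is that temporary travel restrictions alone can bring $\alpha$ arbitrarily close to $\alpha_c$. This holds for identical rates on every 2-connected network of separately controlled two-way routes, provided that a permanent closure would leave at least a proportion $\alpha_c$ susceptible. When no node holds more than half of the population, we also treat a single network-wide restriction on generic symmetric flows, and we bound the gap to $\alpha_c$ for unequal rates. If, in the setting of the main result, travel is independent of infection status, the attainable values form an interval whose lower end tends to the classical final size as the seed and the step size vanish in an otherwise susceptible population.
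\end{abstract}

\section{Introduction}
Travel carries infections from one city to the next \cite{brockmann}, and restricting it is often among the first responses to an outbreak. It is therefore important to know whether travel affects only the timing of an epidemic or also its outcome. In a single population the outcome is given by the final size relation of Kermack and McKendrick \cite{km}: the susceptible proportion overshoots the herd immunity threshold and stops strictly below it. On a network with time-varying flows, no such formula is available. We study this question for a susceptible-exposed-infected-recovered (SEIR) model.

Our starting point is the model of Butler \emph{et al.} \cite{butler}. Their main theorem states that, for balanced and $K$-strongly connected flows, the infection vanishes and the susceptible proportions reach a common value $\alpha\in[0,1]$. It gives no rate and no further information on $\alpha$. Their simulations suggest that flow restrictions without vaccination do little to raise $\alpha$. A sequel \cite{butler2} treats loss of immunity, where the only healthy equilibrium considered is the fully susceptible one. Related work covers final sizes in a two-patch model with latency \cite{lizou}, migration patterns that minimize early growth \cite{mcvinish}, and travel bans in a stochastic two-community model \cite{borgs}.

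Two lines of work are closest to ours. For an SIR model with time-independent diffusion, Ducasse \cite{ducasse} found a spectral threshold and, for constant rates, bounded the final susceptible mass below by that of the averaged model. For a single SIR population, Bliman \emph{et al.} \cite{bliman} showed that a sufficiently strong temporary reduction of \emph{transmission} can stop the epidemic arbitrarily close to herd immunity, but not at it; see also \cite{ketcheson,dilauro}. We obtain the same supremum on a network by restricting only travel, with every disease rate left unchanged. We are not aware of an earlier result of this kind.

\subsection{Contributions}
We strengthen \cite[Theorem 1]{butler} as follows.
\begin{enumerate}
\item For time-varying parameters, with progression and healing rates bounded below, we prove convergence for arbitrary balanced flows and show that infinite total flow is the right condition for consensus (Theorem~\ref{thm:conv}). This part rests on a theorem of Touri and Nedi\'c \cite{touri}.
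\item For constant rates and eventually constant, strongly connected flows, we replace $\alpha\in[0,1]$ by $0<\alpha<\alpha_c$ and prove exponential convergence (Theorem~\ref{thm:thr}). Here and below, every node starts with some susceptibles and some node starts with infection.
\item We prove that $\alpha_c$ is the exact supremum of $\alpha$ over temporary restrictions for identical rates on 2-connected networks of separately controlled routes, whenever a permanent closure would leave at least a proportion $\alpha_c$ susceptible (Theorem~\ref{thm:main}). If no node holds a majority of the population, the theorem also covers the scalar input of \cite{butler} for generic symmetric flows, and gives an explicit bound for unequal rates.
\item When in addition all nodes have the same reproduction number and travel is independent of infection status, we show that the attainable limits form an interval and bracket its lower end (Corollary~\ref{cor}).
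\end{enumerate}
Section~\ref{sec:model} states the model, Section~\ref{sec:analysis} studies its limits, and Section~\ref{sec:control} studies their control. Section~\ref{sec:example} applies the results to the four-city network of \cite{butler}, and Section~\ref{sec:conclusion} concludes.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $\zero$, $\one$ for the vectors of zeros and ones. Inequalities between vectors or matrices are entrywise, and $v\gg\zero$ means that every entry is positive. The spectral radius is $\rho(\cdot)$. Node $i$ has population $N_i$ and share $\pi_i=N_i/\sum_jN_j$, and $\pi_{\min}=\min_i\pi_i$. Averages and norms are weighted by population: $\bar v=\pi^\top v$ and $\|v\|=\sum_i\pi_i|v_i|$. The maximum norm is $\|\cdot\|_\infty$. A graph is 2-connected if it has at least three nodes and stays connected after any one node is deleted. We use standard Perron--Frobenius theory \cite{berman}.

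\section{SEIR Model with Population Flows}\label{sec:model}
We recall the model of \cite{butler} in matrix form. The vectors $s^k,e^k,x^k,r^k$ hold the susceptible, exposed, infected, and recovered proportions at step $k$. Initially they are nonnegative and sum to $\one$. The step size is $h>0$. The diagonal matrices $B^k,\Sigma^k,D^k$ hold the infection, progression, and healing rates $\beta_i^k,\sigma_i^k,\delta_i^k$.

The flow from node $j$ to node $i$ is $F_{ij}^k\ge0$, with $F^k_{ii}=0$. Put $\gamma_j^k=\sum_iF_{ij}^k/N_j$ and $w_{ij}^k=F_{ij}^k/(\gamma_j^kN_j)$. Infected individuals leave node $j$ at rate $p_j^{x,k}$ and all others at rate $p_j^{T,k}$, where
\begin{equation}\label{eq:p}
p_j^{T,k}(1-x_j^k)+p_j^{x,k}x_j^k=\gamma_j^k .
\end{equation}
If $\gamma_j^k=0$, both rates and all $w^k_{ij}$ are taken to be zero. For a vector $p$, let $L^k[p]$ have diagonal entries $1-hp_j$ and off-diagonal entries $h(N_j/N_i)w^k_{ij}p_j$. Write $L^{T,k}$, $L^{x,k}$, and $L^k$ for the choices $p=p^{T,k}$, $p^{x,k}$, and $\gamma^k$. All three matrices fix the row vector $\pi^\top$, and $L^k_{ij}=hF^k_{ij}/N_i$ for $i\neq j$. The dynamics are
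\begin{subequations}\label{eq:model}
\begin{align}
s^{k+1}&=L^{T,k}s^k-hB^k\diag(s^k)x^k,\\
e^{k+1}&=(L^{T,k}-h\Sigma^k)e^k+hB^k\diag(s^k)x^k,\\
x^{k+1}&=(L^{x,k}-hD^k)x^k+h\Sigma^ke^k,\\
r^{k+1}&=L^{T,k}r^k+hD^kx^k .
\end{align}
\end{subequations}
We put $y^k=e^k+x^k$ and stack $e^k$ and $x^k$ into $Z^k\in\mathbb{R}^{2n}$, so that
\begin{equation}\label{eq:Z}
Z^{k+1}=M^kZ^k,\qquad
M^k=\begin{bmatrix}L^{T,k}-h\Sigma^k&hB^k\diag(s^k)\\ h\Sigma^k&L^{x,k}-hD^k\end{bmatrix}.
\end{equation}

\begin{assumption}\label{as:bal}
The flows are balanced: $\sum_jF_{ij}^k=\sum_jF_{ji}^k$ for all $i$ and $k$.
\end{assumption}

\begin{assumption}\label{as:par}
There is $c>0$ such that, for all $i$ and $k$, we have $\beta_i^k>0$, $h\sigma_i^k\ge c$, $h\delta_i^k\ge c$, $p_i^{T,k}\geq 0$, $p_i^{x,k}\ge0$, and
\[
h(\beta_i^k+p_i^{T,k})\le1,\qquad h(\sigma_i^k+p_i^{T,k})\le1,\qquad h(\delta_i^k+p_i^{x,k})\le1 .
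\]
\end{assumption}

\begin{remark}
These are the assumptions of \cite{butler} with three adjustments. We state the signs of the travel rates. We use $p^x$ in the last inequality, since it is the rate that governs $x$. We also make the bound $c$ explicit. Some such bound is needed in \cite{butler} as well: if $h\delta_i^k=2^{-k-1}$, then $\bar x^{k+1}\ge(1-2^{-k-1})\bar x^k$ and the infection does not vanish.
\end{remark}

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{as:bal}--\ref{as:par}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item The vectors $s^k,e^k,x^k,r^k$ are nonnegative and sum to $\one$.
\item $L^k$ is row stochastic, with diagonal entries at least $c$.
\item $0\le\bar s^k-\bar s^{k+1}\le\bar x^k$, $\sum_k\bar e^k\le1/c$, and $\sum_k\bar x^k\le1/c$.
\item $h|p_i^{T,k}-\gamma_i^k|\le x_i^k$, and $s^{k+1}=L^ks^k+\xi^k$ with $\|\xi^k\|\le3\bar x^k$.
\item If $s^0\gg\zero$, then $s^k\gg\zero$ for all $k$, and $y_i^k>0$ implies $y_i^{k+1}>0$.
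\end{enumerate}
\end{lemma}

\begin{proof}
Assumption~\ref{as:par} preserves nonnegativity in \eqref{eq:model}. By \eqref{eq:p}, the four right-hand sides sum to $L^k\one$, which equals $\one$ by balance. This gives (a) by induction. By \eqref{eq:p}, $h\gamma_i^k$ is a convex combination of two numbers in $[0,1-c]$, which gives (b).

Multiplying \eqref{eq:model} by $\pi^\top$ removes the travel terms. Thus $\bar s^k$ decreases by $\sum_i\pi_ih\beta_i^ks_i^kx_i^k$, the sum $\bar s^k+\bar e^k$ decreases by at least $c\bar e^k$, and $\bar s^k+\bar y^k$ decreases by at least $c\bar x^k$. This gives (c).

Equation \eqref{eq:p} reads $p_i^{T,k}-\gamma_i^k=x_i^k(p_i^{T,k}-p_i^{x,k})$, which gives the first part of (d). Hence $\|(L^{T,k}-L^k)s^k\|\le2\bar x^k$, and the infection term has norm at most $\bar x^k$.

For (e), if $s_i^k>0$ then $x_i^k<1$ and $s_i^{k+1}\ge h\beta_i^k(1-x_i^k)s_i^k>0$. Finally, $e_i^k>0$ implies $x_i^{k+1}>0$, and $x_i^k>0$ implies $e_i^{k+1}>0$.
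\end{proof}

\begin{definition}[\cite{touri}]
The \emph{infinite flow graph} $\cG^\infty$ has node set $[n]$, and has the edge $\{i,j\}$ when $\sum_k(F_{ij}^k+F_{ji}^k)=\infty$.
\end{definition}

\section{Model Analysis}\label{sec:analysis}
In this section we prove convergence and then locate the limit. We use the following deterministic special case of \cite[Theorem 4]{touri}.

\begin{lemma}\label{lem:TN}
Let $L^0,L^1,\dots$ be row stochastic matrices whose diagonal entries are bounded below by a positive constant, and suppose $\pi^\top L^k=\pi^\top$ for all $k$, where $\pi\gg\zero$. Then for each $l$, the product $\Phi(k,l)=L^{k-1}\cdots L^l$ converges as $k\to\infty$. Rows $i$ and $j$ of the limit agree whenever $i$ and $j$ lie in the same component of the graph whose edges are the pairs $\{a,b\}$ with $\sum_k(L^k_{ab}+L^k_{ba})=\infty$.
\end{lemma}

\begin{theorem}\label{thm:conv}
Consider \eqref{eq:model} under Assumptions~\ref{as:bal}--\ref{as:par}, and let $J=2/(c\pi_{\min})$.
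\begin{enumerate}
\item The state converges to some $(s^*,\zero,\zero,\one-s^*)$, and $s^*$ is constant on each component of $\cG^\infty$. In particular, $s^*=\alpha\one$ if $\cG^\infty$ is connected.
\item If $\bar s^0>0$, then $\log\bar s^*\ge-2^J(J-\log\bar s^0)$.
\item Suppose $\cG^\infty$ has a component $C\ne[n]$, and let $m>0$. Every trajectory satisfying the assumptions that starts sufficiently late, with $s=0$ on $C$ and $\bar s\ge m$, has a non-constant limit $s^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By Lemma~\ref{lem:basic}, $y^k\to\zero$ and
\[
s^k=\Phi(k,0)s^0+\sum_{l<k}\Phi(k,l+1)\xi^l,\qquad \sum_l\|\xi^l\|<\infty .
\]
By Lemma~\ref{lem:TN}, each term converges to a vector that is constant on the components of $\cG^\infty$. The matrices $\Phi$ are stochastic, so dominated convergence applies.

2) Let $u_k=\max_ix_i^k$. Then $\sum_ku_k\le J/2$, so $u_k>1/2$ for at most $J$ steps. At every step,
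\[
\bar s^{k+1}\ge\sum_i\pi_is_i^k(1-x_i^k)\ge\sum_i\pi_i(s_i^k)^2\ge(\bar s^k)^2,
\]
so $-\log\bar s^k$ at most doubles. When $u_k\le1/2$, we also have $\bar s^{k+1}\ge(1-u_k)\bar s^k$, so $-\log\bar s^k$ grows by at most $2u_k$. These increments total at most $J$, and the bound follows.

3) By \eqref{eq:p}, $p_j^{T,k}s_j^k\le\gamma_j^k$. So at most $hF_{ij}^k$ susceptible individuals move from $j$ to $i$ at step $k$. For a trajectory started at time $k_0$, this gives
\[
\sum_{i\in C}N_is_i^*\le h\sum_{k\ge k_0}\ \sum_{i\in C,\,j\notin C}F_{ij}^k ,
\]
which tends to zero as $k_0\to\infty$. By 2), $\bar s^*$ has a positive lower bound independent of $k_0$. Hence $s^*$ is non-constant for large $k_0$.
\end{proof}

\begin{remark}
Suppose Assumption~\ref{as:par} holds whatever the state, as it does when it holds with $p^{x,k}=p^{T,k}=\gamma^k$. Then consensus from every initial time and state is \emph{equivalent} to connectivity of $\cG^\infty$. This allows vanishing flows and closures of unbounded length. It also shows that the $K$-strong connectivity of \cite{butler}, namely strong connectivity of the union of any $K$ consecutive flow graphs, must be read with a lower bound on the weights. The flows $F^k=2^{-k}F$ can be strongly connected at each step, yet their graph $\cG^\infty$ has no edges.
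\end{remark}

To locate $\alpha$, we fix the rates and a matrix $F$ that describes unrestricted traffic.

\begin{assumption}\label{as:const}
We have $n\ge2$, $s^0\gg\zero$, and $y^0\ne\zero$. The rates $\beta_i,\sigma_i,\delta_i>0$ do not depend on $k$, and $p_i^{x,k}=\kappa_i\gamma_i^k$ for constants $\kappa_i\ge0$. The baseline flow $F$ is balanced and strongly connected, and its outflow rates $\gamma_i$ satisfy
\[
h(\beta_i+\gamma_i)<1,\qquad h(\sigma_i+\gamma_i)<1,\qquad h(\delta_i+\kappa_i\gamma_i)<1 .
\]
\end{assumption}

The case $\kappa=\one$ is travel that is independent of infection status. Let $L$ and $L^x$ be the matrices $L^k$ and $L^{x,k}$ for the flow $F$. Put $\tau_i=\delta_i/\beta_i$ and
\[
M(\alpha)=\begin{bmatrix}L-h\Sigma&\alpha hB\\h\Sigma&L^x-hD\end{bmatrix}.
\]
For $\alpha>0$ this matrix is nonnegative and irreducible, with positive diagonal. Hence $\rho(M(\alpha))$ is continuous and strictly increasing. Moreover,
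\[
[\pi^\top\ \ \pi^\top]\,M(\alpha)=[\pi^\top\ \ \ \pi^\top+h\pi^\top(\alpha B-D)].
\]
Multiplying by a right Perron vector shows that there is a unique $\alpha_c\in[\tau_{\min},\tau_{\max}]$ with $\rho(M(\alpha_c))=1$, and that $\alpha_c=\tau_{\min}$ only if all $\tau_i$ are equal. We call $\alpha_c$ the \emph{herd immunity threshold}. If all $\tau_i$ equal $\tau$, then $\alpha_c=\tau$, the reciprocal of the basic reproduction number.

\begin{theorem}\label{thm:thr}
Consider \eqref{eq:model} under Assumptions~\ref{as:bal}--\ref{as:const}, with $F^k=F$ for all large $k$. Then $s^*=\alpha\one$ with $0<\alpha<\alpha_c$, and the state converges exponentially.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:conv} gives $s^*=\alpha\one$ with $\alpha>0$. For large $k$, the vector $d^k=s^k-\bar s^k\one$ satisfies
\begin{equation}\label{eq:d}
d^{k+1}=(L-\one\pi^\top)d^k+(I-\one\pi^\top)\xi^k .
\end{equation}
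Since $L$ is primitive, $\rho(L-\one\pi^\top)<1$, and so $\sum_k\|d^k\|<\infty$. Also $s_i^k-\alpha\ge d_i^k$, because $\bar s^k\ge\alpha$.

Let $\omega\gg\zero$ be a left Perron vector of $M(\alpha)$. These facts, \eqref{eq:Z}, and Lemma~\ref{lem:basic}(c),(d) give, for large $k$,
\[
\omega^\top Z^{k+1}\ge\big(\rho(M(\alpha))-\varepsilon_k\big)\,\omega^\top Z^k,
\]
where $\varepsilon_k\geq 0$ is summable. By Lemma~\ref{lem:basic}(e), $Z^k$ never vanishes. If $\rho(M(\alpha))\ge1$, then $\omega^\top Z^k$ would stay bounded away from zero, contradicting $Z^k\to\zero$. Hence $\alpha<\alpha_c$.

Since $M^k\to M(\alpha)$, the sequence $\omega^\top Z^k$ now decays exponentially. So do $\xi^k$ and $\bar s^k-\alpha$ by Lemma~\ref{lem:basic}, and $d^k$ by \eqref{eq:d}.
\end{proof}

We next bound $\alpha$ on both sides for flows that need not settle. For $R>0$ and $0<s\le1-r$, let $\zeta(R;s,r)$ be the smallest positive root $z$ of the final size relation
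\begin{equation}\label{eq:zeta}
\log z+R(1-r-z)=\log s .
\end{equation}
A root exists because the left side tends to $-\infty$ at $0$ and is at least $\log s$ at $z=1-r$. The left side increases up to $z=1/R$ and then decreases. Thus $\zeta\le1/R$, $\zeta$ is continuous, and for fixed $R$ it is an increasing function of $\log s-R(1-r)$. With $\ell_i=1-h\gamma_i$, put
\[
R_h=\max_i\frac{-\ell_i\log(1-h\beta_i/\ell_i)}{h\delta_i},\qquad
\alpha_-=\zeta\Big(R_h;\prod_i(s_i^0)^{\pi_i},\bar r^0\Big).
\]
The lower bound below is a discrete, time-varying counterpart of Ducasse's comparison \cite[Theorem 1.7]{ducasse}.

\begin{proposition}\label{prop}
Consider \eqref{eq:model} under Assumptions~\ref{as:bal}--\ref{as:const}. Suppose that $\kappa=\one$, all $\tau_i$ equal $\tau$, $\gamma_i^k\le\gamma_i$ for all $i$ and $k$, and $\cG^\infty$ is connected. Then $\alpha_-\le\alpha<\tau$.
\end{proposition}

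\begin{proof}
Here $L^{T,k}=L^{x,k}=L^k$. We treat the two bounds in turn.

1) We have $s_i^{k+1}=L^k_{ii}s_i^k(1-h\beta_ix_i^k/L^k_{ii})+\sum_{j\ne i}L^k_{ij}s_j^k$. By Jensen's inequality,
\[
\log s_i^{k+1}\ge\sum_jL^k_{ij}\log s_j^k+L^k_{ii}\log(1-h\beta_ix_i^k/L^k_{ii}).
\]
The function $t\mapsto\log(1-h\beta_it)$ lies above its chord on $[0,1/\ell_i]$, so the last term is at least $-R_hh\delta_ix_i^k$. Averaging with $\pi$ shows that $\sum_i\pi_i\log s_i^k+R_h\bar r^k$ is nondecreasing. Letting $k\to\infty$ gives $\log\alpha+R_h(1-\bar r^0-\alpha)\ge\sum_i\pi_i\log s_i^0$, so $\alpha\ge\alpha_-$.

2) By Lemma~\ref{lem:basic}(e), the nonempty set $\{i:y_i^k>0\}$ is eventually constant. From then on no flow leaves it, since such a flow would carry infection. By balance no flow enters it either. As $\cG^\infty$ is connected, the set is $[n]$.

Put $u^k=s^k-\tau\one$, and choose a time and $\nu>0$ at which $q^k=y^k-\nu u^k\ge\zero$. We claim that this inequality persists. Indeed,
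\[
q_i^{k+1}=(L^kq^k)_i+h\beta_ix_i^k(u_i^k+\nu s_i^k).
\]
If $u_i^k\ge0$, both terms are nonnegative. If $u_i^k<0$, then $q_i^k\ge x_i^k$ and $h\beta_i|u_i^k|\le h\delta_i\le L^k_{ii}$, so again $q_i^{k+1}\ge0$.

The positive part of $u^k$ is therefore at most $y^k/\nu$, which is summable. Suppose $\alpha\ge\tau$. Then $\bar u^k\ge0$, so the negative part of $u^k$ is summable too. Let $\varepsilon_k$ be its largest entry. Then
\[
\bar y^{k+1}=\bar y^k+\sum_i\pi_ih\beta_iu_i^kx_i^k\ge(1-\varepsilon_k)\bar y^k,
\]
which contradicts $0<\bar y^k\to0$.
\end{proof}

\section{Flow Control}\label{sec:control}
We now ask which limits can be produced by temporarily reducing traffic. Assumption~\ref{as:const} holds throughout, the initial state is fixed, and $c=\min_i\min\{h\sigma_i,h\delta_i\}$. We consider two classes of balanced flows:
\begin{itemize}
\item \emph{Uniform control}: $F^k=\theta^kF$ with $\theta^k\in[0,1]$. This is the input used in \cite{butler}.
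\item \emph{Route control}: $F$ is symmetric, and $F^k$ is any symmetric matrix with $0\le F^k\le F$. The edges of the graph of $F$ are called routes.
\end{itemize}
A \emph{plan} is a sequence in the chosen class with $F^k=F$ for all large $k$. In particular, every plan is $K$-strongly connected for some $K$. A finite or infinite sequence of flows is \emph{admissible} if Assumption~\ref{as:par} holds along its trajectory. A \emph{closure}, $F^k=0$, is always admissible. By \eqref{eq:p} and Assumption~\ref{as:const}, there is $x_*>0$ such that every flow in the class is admissible whenever $x^k\le x_*\one$. If $\kappa=\one$, all plans are admissible.

Let $\cA$ be the set of limits $\alpha$ of admissible plans. Let $s^{\cl}$ be the limit of $s^k$ under a permanent closure from time $0$. We write $\Lambda=I-L$, so that the flow $\theta F$ has $L^k=L_\theta:=I-\theta\Lambda$.

\begin{definition}
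The flow $F$ is \emph{separating} if, for every non-constant $v$ and all $i\ne j$, some power $l\in\{0,\dots,n-1\}$ has $(\Lambda^lv)_i\ne(\Lambda^lv)_j$.
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:const} hold. Suppose that $s^{\cl}$ is non-constant and $\bar s^{\cl}\ge\alpha_c$. Then $\cA\subset(0,\alpha_c)$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If the rates $\beta,\sigma,\delta$ are the same at all nodes and the graph of $F$ is 2-connected, then under route control
\[
\sup\cA=\alpha_c=\delta/\beta .
\]
\item If the rates are the same at all nodes, $F$ is separating, and $\pi_i\le1/2$ for all $i$, then $\sup\cA=\alpha_c$ under uniform control.
\item For arbitrary rates, if $\pi_i\le1/2$ for all $i$, then under route control
\[
\sup\cA\ge\alpha_c-\Delta,\qquad \Delta=2\max_i\pi_i(\alpha_c-\tau_i).
\]
In particular, $\sup\cA=\alpha_c$ if all $\tau_i$ are equal.
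\end{enumerate}
\end{theorem}

\begin{remark}
For given populations, almost every symmetric $F$ is separating. For a pair $i\ne j$, let $V$ be the space of vectors $v$ with $(\Lambda^lv)_i=(\Lambda^lv)_j$ for all $l<n$. It contains $\one$, and it is $\Lambda$-invariant by the Cayley--Hamilton theorem. The condition $\dim V>1$ is algebraic in $F$, so it suffices to find one $F$ for which it fails. Relabel so that $(i,j)=(1,2)$, and take the path $1,2,\dots,n$. Suppose every $v\in V$ has $v_1=\dots=v_q$, where $2\le q<n$. Then $(\Lambda v)_q=(\Lambda v)_1=0$, which forces $v_{q+1}=v_q$. By induction, $V$ contains only constants.
\end{remark}

The proof of Theorem~\ref{thm:main} splits the epidemic into waves, each confined to one node. While infection is very low, we use travel to make the susceptible proportions almost equal, leaving one node with a slightly higher growth rate than the rest. We then close the network. That node completes its wave before the others have noticeably started theirs. It falls below its own threshold by no more than it started above, so a node with at most half of the population cannot pull the average far below that threshold.

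We need four lemmas. The first bounds the overshoot of a single wave, for every step size allowed by the model.

\begin{lemma}\label{lem:iso}
Consider one node under a permanent closure, starting with $s>0$, and drop its index.
\begin{enumerate}[label=(\alph*)]
\item The quantity $(s^k-\tau)^2+2s^ky^k$ is nonincreasing.
\item The sequence $s^k$ is nonincreasing, $\sum_ky^k\le2/c$, and $y^{k+1}-y^k=(1-\tau/s^k)(s^k-s^{k+1})$.
\item The quantity $\zeta(1/\tau;s^k,r^k)$ is nonincreasing.
\item If $y^0>0$, then $z=\lim_ks^k$ satisfies $z<\tau$ and $z\le\zeta(1/\tau;s^0,r^0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $t=h\beta x$, one step maps $(s,y,r)$ to $(s-st,\ y+t(s-\tau),\ r+t\tau)$. The quantity in (a) changes by
\[
st\,(2t\tau-2y-st),
\]
which is nonpositive because $t\tau=h\delta x\le y$. Part (b) follows from the same formulas and Lemma~\ref{lem:basic}(c) for one node. Since $\log(1-t)\le-t$, the quantity $\log s-(1-r)/\tau$ is nonincreasing, which gives (c).

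If $s^k\ge\tau$ for all $k$, then $y^k\ge y^0>0$ for all $k$, contradicting (b). Hence $z<\tau$. Also $z>0$ by Theorem~\ref{thm:conv}. Thus $z=\zeta(1/\tau;z,1-z)$, and (c) gives the last bound.
\end{proof}

\begin{remark}\label{rem:seed}
Suppose all $\tau_i$ equal $\tau$. By (d), $\bar s^{\cl}\ge\tau$ already implies that $s^{\cl}$ is non-constant. By (a),
\begin{equation}\label{eq:seed}
s_i^{\cl}\ge\tau-\sqrt{(s_i^0-\tau)^2+2s_i^0y_i^0}.
\end{equation}
Nodes without infection have $s_i^{\cl}=s_i^0$. So the hypothesis on $s^{\cl}$ holds if $\tau<1$, $r^0=\zero$, and the infection starts at a sufficiently low level in nodes that together hold less than half of the population. Some hypothesis of this type is needed. If $\kappa=\one$ and all nodes have the same rates and initial state, travel has no effect and $\cA$ is a single point below $\tau$.
\end{remark}

The second lemma shows that travel can be restored below the threshold at little cost.

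\begin{lemma}\label{lem:trap}
Let $0\le m<\alpha_c$ and $\eta>0$. There is $\varepsilon>0$ such that, from any state with $\|s-m\one\|_\infty\le\varepsilon$ and $\bar y\le\varepsilon$, the constant flow $F$ is admissible and gives $|\alpha-m|\le\eta$.
\end{lemma}

\begin{proof}
Choose $m'\in(m,\alpha_c)$, a left Perron vector $\omega$ of $M(m')$, and $\lambda\in(\rho(M(m')),1)$. By Lemma~\ref{lem:basic}(d), there is $x_1\in(0,x_*]$ such that $\omega^\top Z^{k+1}\le\lambda\,\omega^\top Z^k$ whenever
\begin{equation}\label{eq:box}
s^k\le m'\one\quad\text{and}\quad x^k\le x_1\one .
\end{equation}
If \eqref{eq:box} holds up to time $k$, then $\sum_{l\le k+1}\bar x^l\le C\varepsilon$, with $C$ independent of $k$ and $\varepsilon$. Lemma~\ref{lem:basic}(b),(d) then gives $\max_is_i^{k+1}\le m+\varepsilon+3C\varepsilon/\pi_{\min}$. For small $\varepsilon$, \eqref{eq:box} therefore holds for all $k$ by induction. By Lemma~\ref{lem:basic}(c), $|\alpha-m|\le(1+C)\varepsilon$.
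\end{proof}

\begin{definition}
A vector $v\in[0,1]^n$ is \emph{reachable} if, for every $\varepsilon>0$, some finite admissible sequence of flows in the chosen class leads from the initial state to a state with $\|s-v\|_\infty\le\varepsilon$ and $\bar y\le\varepsilon$. The set of reachable vectors is $\cR$.
\end{definition}

The set $\cR$ is closed. It contains the limit of $s^k$ under any finite admissible sequence followed by a permanent closure, and in particular $s^{\cl}$. Let $v\in\cR$, and let $L'$ be the matrix $L^k$ of any flow in the class. Then $L'v\in\cR$, by Lemma~\ref{lem:basic}(d) and because $\bar y$ at most doubles in one step. Applying $L$ repeatedly gives $\bar v\one\in\cR$. Lemma~\ref{lem:trap} now yields
\begin{equation}\label{eq:land}
v\in\cR\ \text{ and }\ \bar v<\alpha_c\quad\Longrightarrow\quad\bar v\text{ is a limit of points of }\cA .
\end{equation}

Under a closure, the pair $(e_i,x_i)$ is multiplied at each step by $A_i(s_i^k)$, where
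\[
A_i(\mu)=\begin{bmatrix}1-h\sigma_i&h\beta_i\mu\\h\sigma_i&1-h\delta_i\end{bmatrix}.
\]
For $\mu>0$ this matrix is positive. Its spectral radius $\lambda_i(\mu)$ is continuous and strictly increasing, and $\lambda_i(\tau_i)=1$. The third lemma confines a wave to the node with the largest growth rate.

\begin{lemma}\label{lem:wave}
Let $v\in\cR$ with $v\gg\zero$. Suppose $\lambda_j(v_j)>1$ and $\lambda_j(v_j)>\lambda_i(v_i)$ for all $i\ne j$. Then there is $z\in[2\tau_j-v_j,\tau_j]$ such that replacing $v_j$ by $z$ gives a reachable vector.
\end{lemma}

\begin{proof}
Fix $\theta>0$ so small that $u=L_\theta^{2n}v$ satisfies the same hypotheses. It suffices to prove the claim for $u$, since we can then let $\theta\to0$ and use that $\cR$ is closed.

1) \emph{Seeding.} Take a sequence of admissibly reached states with $s\to v$ and $\bar y\to0$. Each has $Z\ne\zero$, by Lemma~\ref{lem:basic}(e). Follow each by $2n$ steps of the flow $\theta F$. Along the sequence, the corresponding $2n$ matrices in \eqref{eq:Z} converge to irreducible matrices of size $2n$ with positive diagonals. The product of these limits is positive. So the resulting states satisfy
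\[
s\to u,\qquad 0<\varepsilon:=\bar y\to0,\qquad y_j\ge\varepsilon/C .
\]
Here and below, $C$ denotes constants that do not change along the sequence, and finitely many of its terms may be discarded. We now close the network and count time from this moment.

2) \emph{The wave at node $j$.} Choose $\mu_j\in(\tau_j,u_j)$, numbers $\mu_i>u_i$ for $i\ne j$, and $1<a<b$, such that $\lambda_j(\mu_j)=b$ and $\lambda_i(\mu_i)\le a$ for $i\ne j$. Let $k_1$ be the first time at which $s_j^k<\mu_j$. It is finite by Lemma~\ref{lem:iso}(d). Before that time $A_j(s_j^k)\ge A_j(\mu_j)$, so
\begin{equation}\label{eq:k1}
1\ge y_j^{k_1}\ge\varepsilon b^{k_1}/C .
\end{equation}
Lemma~\ref{lem:iso}(b) also gives $y_j^{k_1}\ge(1-\tau_j/\mu_j)(s_j^0-\mu_j)$, which is bounded away from zero.

Let $k_2=\lceil\sqrt{\log(1/\varepsilon)}\,\rceil$. Since $\sum_ky_j^k\le2/c$, there is $k_3\in[k_1,k_1+k_2]$ with $y_j^{k_3}\le2/(ck_2)\to0$. The sequence $y_j^k$ cannot decrease while $s_j^k\ge\tau_j$, so $s_j^{k_3}<\tau_j$. By Lemma~\ref{lem:iso}(a), $s_j^{k_3}\ge2\tau_j-u_j-o(1)$. Along a subsequence, $s_j^{k_3}$ therefore converges to some $z\in[2\tau_j-u_j,\tau_j]$.

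3) \emph{The other nodes.} For $i\ne j$ we have $s_i^k\le\mu_i$, so $y_i^k\le C\varepsilon a^k$. By \eqref{eq:k1},
\[
\sum_{k\le k_3}y_i^k\le C\varepsilon a^{k_1+k_2}\le C\varepsilon^{\,1-\log a/\log b}\,a^{k_2}\longrightarrow0 .
\]
Hence $y_i^{k_3}\to0$ and $s_i^{k_3}\to u_i$. The states at time $k_3$ prove the claim.
\end{proof}

The last lemma prepares the network for such a wave.

\begin{lemma}\label{lem:select}
Assume one of the cases (i)--(iii) of Theorem~\ref{thm:main}. Let $v\in\cR$ be non-constant, $m=\bar v$, and $0<\eta<m$. Then there is $u\in\cR$ with $\bar u=m$ and $\|u-m\one\|_\infty\le\eta$ such that $i\mapsto\lambda_i(u_i)$ has a unique maximizer $j$, and $\pi_j\le1/2$.
\end{lemma}

\begin{proof}
All operations below preserve the mean $m$.

(i) Let $P_l$ replace all entries other than the $l$th by their population-weighted mean. Since the graph without $l$ is connected, $P_l$ is the limit of the powers of the matrix $L'$ in which exactly the routes at $l$ are closed. Thus $P_l\cR\subset\cR$.

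Let $j$ be a node of smallest population, so that $\pi_j\le1/3$. We may assume $v_l<m$ for some $l\ne j$. Otherwise $v_j<m$ and $v_i>m$ for some $i\ne j$. In that case we replace $v$ by $P_iv$, whose entries other than the $i$th are all below $m$, and use $n\ge3$.

Now $(P_lv)_j>m$. So $v'=P_jP_lv$ has $v'_j>m$, and its other entries are equal and below $m$. For a vector of this form, $P_jL_\theta$ multiplies $v'-m\one$ by $1-\theta h\gamma_j/(1-\pi_j)$. This factor lies in $(0,1)$ for small $\theta>0$. Repeating the operation gives $u$. The functions $\lambda_i$ are all the same, so $j$ is the unique maximizer.

(ii) Choose a power $t\ge n$ such that $\|L_\theta^tv-m\one\|_\infty<\eta$ for $\theta=1$, and hence for all $\theta$ near $1$. For $i\ne l$, the difference between entries $i$ and $l$ of
\[
L_\theta^tv=\sum_{q=0}^t\binom tq(-\theta)^q\Lambda^qv
\]
is a nonzero polynomial in $\theta$, because $F$ is separating. Take $\theta\le1$ near $1$ and outside the roots of these polynomials. Then $u=L_\theta^tv$ has distinct entries, so the maximizer is unique.

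(iii) For small $\theta>0$, the matrix $L_\theta$ is invertible and primitive. A high power of it maps $v$ to a non-constant $u\in\cR$ with $\|u-m\one\|_\infty\le\eta/2$.

Call a route $\{i,l\}$ \emph{unequal} if $u_i\ne u_l$. Opening only that route for one step moves $u_i$ and $u_l$ toward each other by nonzero amounts and leaves the other entries fixed. We make finitely many such moves. Each is so small that unequal routes stay unequal and the total change is at most $\eta/2$.

If some route is not unequal, then by connectivity one such route shares a node with an unequal route. A move on the latter makes both unequal. So we may assume that every route is unequal.

If $\lambda_i(u_i)$ has several maximizers, take one of them, $i$, and make a move on a route $\{i,l\}$. If $u_i$ rises, $i$ becomes the unique maximizer. If $u_i$ falls and $l$ was a maximizer, then $l$ becomes the unique maximizer. Otherwise, a sufficiently small move removes $i$ from the set of maximizers and adds no node to it. After finitely many moves the maximizer is unique.
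\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:thr} gives $\cA\subset(0,\alpha_c)$. In cases (i) and (ii) we have $\Delta=0$, so in all cases it remains to show $\sup\cA\ge\alpha_c-\Delta$.

Fix $\eta>0$. If $\alpha_c>\tau_{\min}$, require $\eta<\alpha_c-\tau_{\min}$. Let $i_0$ be a node with $\tau_{i_0}=\tau_{\min}$. Since $\lambda_{i_0}(\tau_{\min}+\eta/2)>1$, there is $g>0$ such that, for every $i$,
\begin{equation}\label{eq:g}
\lambda_i(\mu)\ge\lambda_{i_0}(\tau_{\min}+\eta/2)\quad\Longrightarrow\quad\mu\ge\tau_i+g .
\end{equation}
Put $\eta'=\min\{\eta/2,g/3\}$.

1) \emph{One round.} Let $v\in\cR$ be non-constant, and suppose that its mean $m$ satisfies
\begin{equation}\label{eq:cont}
m\ge\alpha_c\quad\text{and}\quad m>\tau_{\min}+\eta .
\end{equation}
Take $u$ and $j$ from Lemma~\ref{lem:select} with tolerance $\eta'$. Then $u\gg\zero$ and $u_{i_0}>\tau_{\min}+\eta/2$, so $u_j\ge\tau_j+g$ by \eqref{eq:g}. Lemma~\ref{lem:wave} gives $v'\in\cR$ that agrees with $u$ except that $v'_j=z\in[2\tau_j-u_j,\tau_j]$.

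The vector $v'$ is non-constant, since $z\le m+\eta'-g<m-\eta'\le u_i$ for $i\ne j$. Its mean $m'=m-\pi_j(u_j-z)$ satisfies $m'\le m-\pi_{\min}g$. Using $\pi_j\le1/2$ and $m\ge\alpha_c$, we also get
\[
m'\ge m-2\pi_j(m+\eta'-\tau_j)\ge(1-2\pi_j)\alpha_c+2\pi_j\tau_j-\eta\ge\alpha_c-\Delta-\eta .
\]

2) \emph{Termination.} Start from $s^{\cl}$ and perform rounds while \eqref{eq:cont} holds. Each round lowers the mean by at least $\pi_{\min}g$. So we arrive at a reachable vector whose mean $m\ge\alpha_c-\Delta-\eta$ violates \eqref{eq:cont}. If $m<\alpha_c$, then $\sup\cA\ge m$ by \eqref{eq:land}.

Otherwise $\alpha_c\le m\le\tau_{\min}+\eta$. By the choice of $\eta$, this forces $\alpha_c=\tau_{\min}$, so all $\tau_i$ equal $\alpha_c$. Since $m\one\in\cR$, we can steer to a state with $s$ as close to $m\one$ and $\bar y$ as small as we wish. Apply $F$ for $2n$ steps, which makes $y\gg\zero$ as in the proof of Lemma~\ref{lem:wave}, and then close permanently. By Lemma~\ref{lem:iso}(a),(d), every entry of the limit lies in $[\alpha_c-2\eta,\alpha_c)$ if the approximation was good enough. This limit is reachable, so $\sup\cA\ge\alpha_c-2\eta$ by \eqref{eq:land}.

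In both cases $\sup\cA\ge\alpha_c-\Delta-2\eta$. Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{corollary}\label{cor}
In any case of Theorem~\ref{thm:main}, suppose also that $\kappa=\one$ and that all $\tau_i$ equal $\tau$. Put $\alpha_+=\sum_i\pi_i\zeta(1/\tau;s_i^0,r_i^0)$. Then $\cA$ is an interval and
\[
(\alpha_+,\tau)\subset\cA\subset[\alpha_-,\tau).
\]
If $\tau<1$, then as $h\to0$ and $s^0\to\one$, with the rates and $F$ fixed, both $\alpha_-$ and $\alpha_+$ tend to the Kermack--McKendrick value $\zeta(1/\tau;1,0)$.
\end{corollary}

\begin{proof}
The second inclusion is Proposition~\ref{prop}, and $\sup\cA=\tau$ by Theorem~\ref{thm:main}.

The convex combinations of two plans, indexed by $t\in[0,1]$, are admissible plans, and they all equal $F$ after a common time. Let $\alpha(t)$ be their limits. The state at any fixed time is continuous in $t$. Given $t_0$, apply Lemma~\ref{lem:trap} with $m=\alpha(t_0)<\tau$ at a sufficiently late time. This shows that $\alpha(t)$ is continuous at $t_0$. Hence $\cA$ is an interval.

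Next apply $\theta F$, with $\theta>0$, for the first $n$ steps, so that $y^n\gg\zero$, and then close permanently. By Lemma~\ref{lem:iso}(d), the limit $v\in\cR$ satisfies $v_i<\tau$ and $v_i\le\zeta(1/\tau;s_i^n,r_i^n)$. As $\theta\to0$, the last bound tends to its value under a closure from time $0$. By Lemma~\ref{lem:iso}(c), that value is at most $\zeta(1/\tau;s_i^0,r_i^0)$. So \eqref{eq:land} gives $\inf\cA\le\alpha_+$, which proves the first inclusion.

The final claim follows from $R_h\to1/\tau$ and the continuity of $\zeta$.
\end{proof}

\section{Example}\label{sec:example}
We apply the results to the network simulated in \cite{butler}. It has four cities with populations $(0.5,4,2.7,1.3)\times10^6$ and symmetric flows between every pair. At the baseline traffic volume, $\max_i\gamma_i=0.0114$. The parameters are $(\beta,\delta,\sigma,h,p^x)=(0.5,0.34,0.19,0.14,0.005)$, so Assumption~\ref{as:const} holds with $\kappa_i=p^x/\gamma_i$, and $\alpha_c=0.68$. The second city starts with $s_2^0=0.99$ and $y_2^0=0.01$, and the others are fully susceptible.

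By \eqref{eq:seed}, $s_2^{\cl}\ge0.68-\sqrt{0.1159}>0.33$. Hence
\[
\bar s^{\cl}>\frac{4.5+4\cdot0.33}{8.5}>0.68 .
\]
Theorem~\ref{thm:main}(i) gives $\sup\cA=0.68$ under route control. The infimum of the proportion ever infected is therefore exactly $32\%$, without vaccination. The classical final size relation gives about $56\%$ for the same rates.

If travel is instead independent of infection status, then $R_h<1.53$. Evaluating \eqref{eq:zeta} at $z=0.39$ and $z=0.44$ gives $\alpha_->0.39$ and $\alpha_+<0.44$. Corollary~\ref{cor} then yields
\[
[0.44,\,0.68)\subset\cA\subset(0.39,\,0.68).
\]
These conclusions are consistent with the simulations in \cite{butler}, which test particular network-wide policies. They show that the weak effect seen there does not extend to all flow restrictions in the model.

\section{Conclusion}\label{sec:conclusion}
We have shown that the networked SEIR model converges for arbitrary balanced flows when its progression and healing rates are bounded below, and that consensus is governed by the infinite flow graph. For constant rates and temporary restrictions, the limit of an epidemic lies strictly below the herd immunity threshold. Under the conditions of Theorem~\ref{thm:main}, with a common reproduction number, this threshold is the exact supremum of the limits that travel restrictions can produce.

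Our plans use long closures and infection levels that may correspond to far less than one individual. They describe what the deterministic model permits and are not proposed as policy. We have not determined the supremum exactly when the ratios $\tau_i$ differ or when $\bar s^{\cl}<\alpha_c$, nor the infimum at a fixed step size. These questions remain open, as does the effect of a bound on the duration of the restrictions.

\begin{thebibliography}{99}
\bibitem{brockmann} D. Brockmann and D. Helbing, ``The hidden geometry of complex, network-driven contagion phenomena,'' \emph{Science}, vol. 342, pp. 1337--1342, 2013.
\bibitem{km} W. O. Kermack and A. G. McKendrick, ``A contribution to the mathematical theory of epidemics,'' \emph{Proc. R. Soc. Lond. A}, vol. 115, pp. 700--721, 1927.
\bibitem{butler} B. Butler, C. Zhang, I. Walter, N. Nair, R. Stern, and P. E. Par\'e, ``The effect of population flow on epidemic spread: Analysis and control,'' arXiv:2104.07600, 2021.
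\bibitem{butler2} B. A. Butler, R. Stern, and P. E. Par\'e, ``Analysis and applications of population flows in a networked SEIRS epidemic process,'' arXiv:2309.11588, 2023.
\bibitem{lizou} J. Li and X. Zou, ``Generalization of the Kermack--McKendrick SIR model to a patchy environment for a disease with latency,'' \emph{Math. Model. Nat. Phenom.}, vol. 4, no. 2, pp. 92--118, 2009.
\bibitem{mcvinish} R. McVinish, P. K. Pollett, and A. Shausan, ``Limiting the spread of disease through altered migration patterns,'' arXiv:1508.00293, 2015.
\bibitem{borgs} C. Borgs, K. Huang, and G. Zhao, ``Travel bans vs. other disease mitigation measures: A mathematical analysis,'' arXiv:2510.08895, 2025.
\bibitem{ducasse} R. Ducasse, ``Qualitative properties of spatial epidemiological models,'' arXiv:2005.06781, 2020.
\bibitem{bliman} P.-A. Bliman, M. Duprez, Y. Privat, and N. Vauchelet, ``Optimal immunity control by social distancing for the SIR epidemic model,'' arXiv:2006.05733, 2020.
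\bibitem{ketcheson} D. I. Ketcheson, ``Optimal control of an SIR epidemic through finite-time non-pharmaceutical intervention,'' arXiv:2004.08848, 2020.
\bibitem{dilauro} F. Di Lauro, I. Z. Kiss, and J. C. Miller, ``Optimal timing of one-shot interventions for epidemic control,'' \emph{PLoS Comput. Biol.}, vol. 17, no. 3, 2021.
\bibitem{touri} B. Touri and A. Nedi\'c, ``Product of random stochastic matrices,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 2, pp. 437--448, 2014. Theorem numbering follows arXiv:1110.1751.
\bibitem{berman} A. Berman and R. J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\end{thebibliography}

\end{document}
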